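\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\labelenumi}{(\roman{enumi})}
\begin{document}
\title{On the Worst-Case Rate of Consistency of the Blurring Mean-Shift Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The blurring mean-shift process with a Gaussian kernel moves all data points to one location, which is used to estimate the center of the data. In this paper we determine the worst-case accuracy of this estimate for symmetric distributions on the line. Let $\tau$ be the bandwidth, and suppose that $E\exp(X^2/2\sigma^2)<\infty$. If $\sigma<\tau$, the error is at most $n^{-1/2+o(1)}$. If $\sigma>\tau$, the estimate is still strongly consistent, with error at most
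\[
(\log n)^{-\tau^2/(\sigma^2-\tau^2)+o(1)},
\]
and we construct a smooth density that attains this exponent along a sequence of sample sizes. The guaranteed rate therefore drops from nearly parametric to logarithmic as soon as the tails may be heavier than the kernel. We also give matching bounds for tails $\exp(-a|x|^\gamma)$ with $1<\gamma<2$.

{\bf keywords} Mean-shift, Blurring, Consistency, Rate of convergence, Efficiency, Lower bound.
\end{abstract}

\section{Introduction}

Mean-shift algorithms replace each point by a local average of the data, and then repeat. They go back to \citet{fukunaga} and \citet{cheng}, and are used in clustering and in robust estimation. In the blurring version the averages are taken over the points already moved. Given a sample $x_1^{(0)},\ldots,x_n^{(0)}$, the rule is
\begin{equation}\label{eq:bms}
x_i^{(t+1)}=\frac{\sum_j f(x_i^{(t)}-x_j^{(t)})\,x_j^{(t)}}{\sum_j f(x_i^{(t)}-x_j^{(t)})},
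\qquad f(x)=e^{-x^2/2\tau^2}.
\end{equation}
All points converge to a common location, which we denote by $\theta_n$.

\citet{chen} studied $\theta_n$ as an estimate of location. His Theorem 2 states that it is consistent for Normal data, and in his simulations it is more efficient than the nonblurring estimate and often close to the sample mean. \citet{cfhh} treated general symmetric densities on the line, and proved a central limit theorem after any fixed number of iterations. It is natural to ask how much of this holds for $\theta_n$ itself when the data have light tails but are not Normal.

The answer depends on whether the tails are lighter or heavier than the kernel. In Section 2 we discuss earlier work and state the tail condition. In Section 3 we prove strong consistency, with a rate, for every symmetric distribution on the line that satisfies the condition. The main step is to show that the process cannot make the tails much heavier. In Section 4 we construct an example showing that the logarithmic rate of Section 3 cannot be improved. Section 5 lists what remains open.

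\section{Related Work and Conditions}

\subsection{From a fixed iteration to the limit}

The proof of Theorem 2 in \citet{chen} shows that most points are near the center after a fixed number of iterations, and then argues that this majority stays there. The last step needs some control of the remaining points.

\begin{example}\rm
Put $n-1$ points at $0$ and one point at $D>0$. In each step the large cluster moves at least $1/\{n(n-1)\}$ times as far as the single point. Hence $\theta_n\ge D/n^2$, which is unbounded in $D$.
\end{example}

The theorems of \citet{cfhh} keep $t$ fixed, and their evidence on $\theta_n$ comes from simulation. The convergence rates of \citet{yt} keep $n$ fixed. For the related Motsch--Tadmor model, \citet{krt} obtain a sampling error of order $n^{-1/2}$ uniformly in time, assuming compact support and a kernel bounded away from zero. Mean-field limits of (\ref{eq:bms}) for laws without compact support are studied in \citet{attention}. To our knowledge, neither the worst-case rate of $\theta_n$ nor a sub-Gaussian example with a logarithmic rate has been given before.

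\subsection{The tail condition}

By rescaling we take $\tau=1$, and we put the center of symmetry at $0$. Throughout,
\[
h(s)=as^\gamma,\qquad a>0,\quad 1<\gamma\le 2 .
\]

\begin{definition}
The class ${\cal F}_h$ consists of the symmetric distributions on the line with $Ee^{h(|X|)}<\infty$. We call $h$ heavy if $\gamma<2$ or $a<1/2$. In that case $r_n$ denotes the largest solution of
\[
r^2/2-h(r)=\log\log n .
\]
\end{definition}

The condition in the abstract corresponds to $\gamma=2$ and $a=\tau^2/2\sigma^2$. It is heavy when $\sigma>\tau$, and then
\begin{equation}\label{eq:exponent}
e^{-h(r_n)}=(\log n)^{-\tau^2/(\sigma^2-\tau^2)}.
\end{equation}
For $\gamma<2$ we have $h(r_n)\sim a(2\log\log n)^{\gamma/2}$.

\subsection{The updating map}

For a finite measure $\mu$, let
\[
d(y)=\int f(y-x)\,\mu(dx),\quad P_y(dx)=\frac{f(y-x)\mu(dx)}{d(y)},\quad \eta(y)=\int x\,P_y(dx).
\]
One step of the process pushes $\mu$ forward by $\eta$. Multiplying $\mu$ by a constant does not change $\eta$. We call the $P_y$-mass of a set its \emph{weight at $y$}. We use three standard facts.

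First, $\eta'(y)$ is the variance of $P_y$, so the process preserves order \citep[see also][Lemma 1]{cfhh}. If $\mu$ is a probability measure, then $\int e^{(x-y)^2/2}P_y(dx)=1/d(y)$, and Jensen's inequality gives
\begin{equation}\label{eq:var}
0\le\eta'(y)\le 2\log(1/d(y)).
\end{equation}

Second, the convex hulls of the supports are nested, and a finite diameter $D$ is multiplied in one step by at most $1-f(D)$ \citep[compare][]{cheng,chen}. Thus a compactly supported measure converges to a point, and $\theta_n$ is a continuous function of the sample.

Third, suppose that the points $x$, the logarithms of their masses, and $y$ are varied at rates $\dot x$, $\xi_x$ and $\dot y$. Then $\eta(y)$ varies at the rate
\begin{equation}\label{eq:der}
\int\Big[\dot x+(x-\eta(y))\big\{\xi_x-(x-y)(\dot x-\dot y)\big\}\Big]P_y(dx).
\end{equation}

The letters $c$ and $C$ denote positive constants that may change from line to line.

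\section{Consistency}

\begin{theorem}\label{thm:upper}
Let the data be i.i.d.\ from a distribution in ${\cal F}_h$. Then $\theta_n\to0$ almost surely. More precisely, almost surely:
\begin{enumerate}
\item if $h$ is heavy, then $|\theta_n|\le\exp\{-(1+o(1))h(r_n)\}$;
\item if $\gamma=2$ and $a>1/2$, then $|\theta_n|\le n^{-1/2+o(1)}$.
\end{enumerate}
\end{theorem}

In the remaining case $\gamma=2$, $a=1/2$, part (i) applies with every smaller $a$. The proof has four steps.
\begin{itemize}
\item We bound the total pull across a cut of the ordered sample (Lemma \ref{lem:cut}).
\item A point with much more mass just behind it than ahead of it can hardly move outward (Lemma \ref{lem:shield}). This keeps the tails light (Lemma \ref{lem:tail}).
\item A central cluster absorbs the tails at a definite speed, and moves little while doing so (Lemma \ref{lem:absorb}).
\item The sample and its mirror image stay close for almost $\log n$ iterations.
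\end{itemize}

Until the last step the argument is deterministic. Order the points so that $x_1\ge\cdots\ge x_n$, and assume
\begin{equation}\label{eq:B}
n^{-1}\sum_i \exp h(|x_i^{(0)}|)\le B .
\end{equation}
Constants in this section depend only on $h$ and $B$. We omit the time index when possible, and write $v_j=x_j^{(t+1)}-x_j^{(t)}$.

Call a large number $L$ \emph{admissible} if, at each time $t\le e^L$, the fractions of points above $L$ and below $-L$ are both at most $e^{-11L}$. Let $\cal K$ be the set of indices whose points stay in $[-L,L]$ up to time $e^L$. Since order is preserved, $\cal K$ omits a fraction at most $\iota=e^{-10L}$. In Lemmas \ref{lem:cut} and \ref{lem:shield}, $L$ is admissible and $t+1\le e^L$.

A \emph{cut} is a set $A=\{j\in{\cal K}:j<i\}$. Put $I={\cal K}\setminus A$, and let $\cal P$ be the set of ordered pairs in ${\cal K}^2\setminus I^2$. Let
\[
f_{jk}=n^{-2}f(x_j-x_k),\qquad \varphi(x)=(x+L)+(x+L)^2,\qquad \psi=128L^4-\varphi .
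\]
Note that $0\le\varphi\le 8L^2$ on $[-L,L]$. Define
\[
G_t(A)=\sum_{\cal P}f_{jk}\psi(x_j),\quad
S=\sum_{\cal P}f_{jk}(x_j-x_k)^2,\quad
Q=\sum_{A\times I}f_{jk}(x_j-x_k).
\]
The process is known to increase $\sum f_{jk}$ \citep{cheng,yt}. The next lemma is a weighted and localized form of the tangent-line proof of that fact.

\begin{lemma}\label{lem:cut}
For cuts $A'\subseteq A$,
\[
G_{t+1}(A')\ge G_t(A)+\frac S2+Q-L^C\Big(\sum_{A\times I}f_{jk}|v_k|+\frac1n\sum_{j\in A\setminus A'}d(x_j)+\iota\Big).
\]
\end{lemma}

\begin{proof}
We first move only the points of $A$. Put $\tilde v_j=v_j1_{\{j\in A\}}$, $D_j=\sum_{k\in\cal K}f_{jk}$, $E=\sum_{j\in A}D_jv_j^2$, and
\[
q_{jk}=-(x_j-x_k)(\tilde v_j-\tilde v_k)-(\tilde v_j-\tilde v_k)^2/2 .
\]
The updating rule gives
\begin{equation}\label{eq:force}
D_jv_j=\sum_{k\in\cal K}f_{jk}(x_k-x_j)+O(L\iota/n).
\end{equation}
The matrix $(f_{jk})$ is positive semidefinite, so $\sum f_{jk}(\tilde v_j-\tilde v_k)^2\le2E$. By (\ref{eq:force}) and the Cauchy--Schwarz inequality,
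\[
\sum_{\cal P}f_{jk}q_{jk}\ge E-L^C\iota,\qquad \sum_{\cal P}f_{jk}|q_{jk}|\le\sqrt{2SE}+E .
\]
Moreover,
\[
\sum_{\cal P}f_{jk}\{\varphi(x_j+\tilde v_j)-\varphi(x_j)\}
=E+\sum_{j\in A}D_jv_j\varphi'(x_j)\le E-S-Q+L^C\iota .
\]
Here we inserted (\ref{eq:force}), symmetrized over $A\times A$, and used $\varphi'(x_j)\ge1+2(x_j-x_k)$ on $A\times I$. Since $8L^2\sqrt{2SE}\le S/2+64L^4E$, the last three estimates give
\[
\sum_{\cal P}f_{jk}(1+q_{jk})\psi(x_j+\tilde v_j)\ge G_t(A)+S/2+Q-L^C\iota .
\]

Now replace $\tilde v$ by $v$ on the left. This changes the sum by at most $L^C\sum_{A\times I}f_{jk}|v_k|$. Deleting the pairs with no index in $A'$ changes it by at most $L^Cn^{-1}\sum_{A\setminus A'}d(x_j)$. What remains is at most $G_{t+1}(A')$, because the new value of $f_{jk}$ is $f_{jk}e^{q_{jk}}\ge f_{jk}(1+q_{jk})$ and $\psi>0$.
\end{proof}

Fix $i\in\cal K$ with $u=i/n\ge e^{-L}$, and let $A$ be the cut at $i$. Define
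\[
M=\frac1n\sum_{k\in I}f(x_i-x_k),\qquad b=\frac1{nM}\sum_{k\in I}f(x_i-x_k)(x_i-x_k),
\]
\[
J=\frac1n\sum_{j\in A}f(x_j-x_i)(x_j-x_i)\le u .
\]
Thus $b$ measures the inward pull on $x_i$, and $J/M$ the outward pull. For $\varepsilon>0$ put
\[
\Phi_i=\varepsilon\log\frac{L^5}{G_t(A)+u^2}\in[0,3L\varepsilon].
\]

\begin{lemma}\label{lem:shield}
There is a constant $C_1\ge2$ such that, if $L^{C_1}u/M\le\varepsilon\le L^{-C_1}$ at time $t$, then the change of $x_i+\Phi_i$ in the next step is at most $-b/4-J/M+e^{-6L}$.
\end{lemma}

\begin{proof}
We have $M\le nD_i\le M+u\le2M$, so (\ref{eq:force}) gives
\begin{equation}\label{eq:vi}
v_i\le J/M-b/2+e^{-8L},\qquad |v_i|\le J/M+b+e^{-8L}.
\end{equation}
By (\ref{eq:var}), $\eta'\le5L^2$ on $[-L,L]$. Hence
\begin{equation}\label{eq:lip}
|v_k|\le|v_i|+5L^2|x_k-x_i|\qquad(k\in{\cal K}).
\end{equation}
For $y\ge x_i$, write
\[
f(y-x_k)=f(y-x_i)\,f(x_i-x_k)\,e^{-(y-x_i)(x_i-x_k)} .
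\]
The last factor decreases as $x_i-x_k$ increases. Therefore the mean of $x_i-x_k$ over $I$ with weights $f(y-x_k)$ is at most $b$, and
\begin{equation}\label{eq:inner}
\sum_{k\in I}f(y-x_k)|v_k|\le(|v_i|+5L^2b)\sum_{k\in I}f(y-x_k).
\end{equation}
The same factorization and Jensen's inequality give $Q\ge MJe^{-2Lb}$.

Write $G=G_t(A)$. Both $Q$ and $\sum_{A\times I}f_{jk}$ are at most $G$, and $G+u^2\le L^CuM$. By Lemma \ref{lem:cut}, (\ref{eq:vi}) and (\ref{eq:inner}), there is $C_0\ge2$ such that
\[
G_{t+1}(A)+u^2\ge(G+u^2)(1+X-Y),
\]
where
\[
X=\frac Q{G+u^2}\in\Big[\frac{Je^{-2Lb}}{L^{C_0}u},\,1\Big],\qquad Y=L^{C_0}(b+J/M)+e^{-7L}.
\]
Take $C_1=C_0+2$.

If $b>L^{-C_0}/4$, then $2J/M+3L\varepsilon\le b/4$. The claim follows from (\ref{eq:vi}) and the range of $\Phi_i$.

Otherwise $Y\le1/2$, and so $\log(1+X-Y)\ge X/2-2Y$. The change of $\Phi_i$ is then at most
\[
-\varepsilon X/2+2\varepsilon Y\le-3J/M+(b+J/M)/4+e^{-7L}.
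\]
Adding (\ref{eq:vi}) proves the claim.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $U(s)=\exp\{-h(s)+3s\log s\}$. There is $s_0=s_0(h,B)$ such that, for $s\ge s_0$ and $t\le\exp(s^3)$, the fractions of points above $s$ and below $-s$ are both at most $U(s)$. In particular, every large $L$ is admissible.
\end{lemma}

\begin{proof}
The statement is trivial when $s\ge\max|x_i^{(0)}|$. It is therefore enough to deduce it for $s$ from its validity for $L=s^3$. Since $\gamma>1$, we have $U(L)\le e^{-11L}$, so this $L$ is admissible.

Let $u_0=Be^{-h(s-1)}$. If $nu_0<1$, all points lie in $[-s,s]$ by (\ref{eq:B}). Otherwise put $i_0=\lfloor nu_0\rfloor+1$, so that $e^{-L}\le i_0/n\le2u_0$ and $x^{(0)}_{i_0}\le s-1$. With $K=\log s$ and $\varepsilon=L^{-C_1}$, define
\[
V_t=\min_{i_0\le i\le n/2}\Big\{x_i+\Phi_i+\frac1K\log\frac i{i_0}\Big\}.
\]
Let $V_t^-$ be the same quantity for the reflected sample. We show by induction that both are at most $s-1/2+te^{-6L}$, which is less than $s$. This holds at $t=0$.

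Assume it at time $t$, and let $i$ attain $V_t$. The bound on $V_t^-$ shows that more than half of the points are at least $-s$. Thus $-s\le x_i\le s$ and $i\le i_0e^{2sK}$. The fraction of points above $s$ is less than
\[
i/n\le2u_0e^{2sK}\le U(s),
\]
which is the assertion of the lemma at time $t$.

The index $k=\lceil ie^{K^2}\rceil$ is still below $n/2$. By the minimality of $i$, we have $x_k\ge x_i-K-1$. Consequently
\[
M\ge u(e^{K^2}-1)f(K+1)\ge ue^{K^2/3}\ge uL^{2C_1}.
\]
Lemma \ref{lem:shield} applies at $i$, and gives $V_{t+1}\le V_t+e^{-6L}$. The same argument applies to $V^-$.
\end{proof}

Now let $u$ be a small power of $1/2$. Let $s=s_u$ be the largest solution of $U(s)=u/8$, put $L=s^3$, and define $\rho>0$ by $f(\rho)=L^2u$. Then
\[
h(s)\sim\rho^2/2\sim\log(1/u).
\]
Let $H_u(t)=[x^{(t)}_{n+1-i},x^{(t)}_i]$ with $i=\lceil nu\rceil$. We call a time $t$ \emph{$u$-good} if $H_u(t)$ has length at most $u$.

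\begin{lemma}\label{lem:absorb}
Let $t_*\le e^L/2$ be $u$-good, and let $\bar x\in H_u(t_*)$. The following hold between times $t_*$ and $e^L$.
\begin{enumerate}
\item $H_u(t)$ stays within $L^Cu$ of $\bar x$.
\item Each step maps $[\bar x-\rho,\bar x+\rho]$ into $[\bar x-1/2,\bar x+1/2]$. Three steps map it to an interval of length at most $Cu^2$.
\item $H_{u/2}(t)$ lies in $[\bar x-\rho,\bar x+\rho]$ after at most $L^Cu/f(s+|\bar x|+1)$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
Repeating every point equally often changes neither the process nor $H_u$. We may therefore assume that $i=nu$ is an integer.

(i) As long as $H_u$ has length at most $1$, we have $M\ge(1-2u)f(1)\ge1/4$. Apply Lemma \ref{lem:shield} with $\varepsilon=4L^{C_1}u$ at the right end of $H_u$, and its reflection at the left end. Neither end gets more than $3L\varepsilon+e^{-5L}$ beyond its position at time $t_*$. The length thus stays below $1$, and (i) follows. Summing the inequality of Lemma \ref{lem:shield} and using (\ref{eq:vi}), we also obtain
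\begin{equation}\label{eq:sums}
\sum_t(b+J+|v_i|)\le L^Cu .
\end{equation}

(ii) If $|y-\bar x|\le\rho$, then $d(y)\ge L^2u/2$ by (i), and $f(x-y)|x-\bar x|\le1+\rho$ for every $x$. The mass outside $H_u$ is at most $2u$, so
\[
|\eta(y)-\bar x|\le L^Cu+4(1+\rho)/L^2\le1/2 .
\]
If $|y-\bar x|\le1/2$, then $\eta'(y)\le\int(x-\bar x)^2P_y(dx)\le Cu$.

(iii) By (ii), the cuts $A_t=\{j\in{\cal K}:x_j>\bar x+\rho\}$ decrease with $t$. They have mass at most $u$, and $d(x_j)\le f(\rho-L^Cu)+u\le3L^2u$ for $j\in A_t$. Hence
\[
G_t(A_t)\le L^Cu^2,\qquad \sum_t\frac1n\sum_{j\in A_t\setminus A_{t+1}}d(x_j)\le3L^2u^2 .
\]
We split the other error term of Lemma \ref{lem:cut}, the sum of $f_{jk}|v_k|$ over $j\in A_t$ and $k\in{\cal K}\setminus A_t$, into three parts.
\begin{itemize}
\item The indices $k\ge i$ contribute at most $3L^2u^2(|v_i|+5L^2b)$, by (\ref{eq:inner}).
\item The indices $k<i$ with $x_k\le\bar x+1/2$ contribute at most $u(u|v_i|+10L^2J)$, by (\ref{eq:lip}).
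\item An index with $\bar x+1/2<x_k\le\bar x+\rho$ occurs at only one time, by (ii). These indices contribute at most $2Lu^2$ over all times.
\end{itemize}
Summing Lemma \ref{lem:cut} over $t$ and using (\ref{eq:sums}), we get $\sum_tQ(A_t)\le L^Cu^2$.

Suppose that the right end of $H_{u/2}(t)$ exceeds $\bar x+\rho$. By Lemma \ref{lem:tail}, the points of $A_t$ that are at most $s$ then have mass at least $u/4$. Pairing them with the points of $H_u(t)$ gives $Q(A_t)\ge uf(s+|\bar x|+1)/8$. This bounds the number of such times. The left end is treated in the same way. Finally, $|\bar x|\le s$ by Lemma \ref{lem:tail}, so the resulting bound is at most $e^{3s^2}$ and lies within the time range.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix a small $u$. Lemma \ref{lem:cut} with $A=A'={\cal K}$ gives $\sum_{t+1\le e^L}S\le L^C$. Hence $S\le L^Ce^{-L/2}$ at some time $t\le e^{L/2}$. By Lemma \ref{lem:tail}, $S\ge(u/2)^2f(2s)|H_u(t)|^2$. Since $L=s^3$, this time is $u$-good.

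Starting from it, Lemma \ref{lem:absorb}(ii) and (iii) produce a $u$-good time $t_u$ for each smaller power of $1/2$. We can take $3\le t_{u/2}-t_u\le3+\exp(3s_u^2)$, so the requirement $t_u\le e^L/2$ is met at every stage. Choose $\bar x_u\in H_u(t_u)$. Since $t_u\to\infty$, we have $\bar x_u\to\theta_n$ as $u\to0$. Lemma \ref{lem:absorb}(i) gives
\begin{equation}\label{eq:drift}
|\theta_n-\bar x_u|\le u\log^C(1/u),\qquad |\bar x_u|\le C .
\end{equation}
When $h$ is heavy, inserting the second bound in Lemma \ref{lem:absorb}(iii) gives
\begin{equation}\label{eq:time}
t_u\le\exp\{s_u^2/2-h(s_u)+Cs_u\log s_u\}.
\end{equation}

We now use randomness and symmetry. With $B=2Ee^{h(|X|)}$, condition (\ref{eq:B}) holds almost surely for all large $n$, and then all points lie in $[-\log n,\log n]$. On configurations in this interval, one step is Lipschitz in the $\ell^1$ norm with constant $C\log^3n$. This follows from (\ref{eq:der}) and the bound $\sum_j1/\{nd(x_j)\}\le C\log n$. That bound holds because each unit interval contributes at most $1/f(1)$ to the sum.

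Apply the Lipschitz bound to the sample and its mirror image, whose distance is
\[
W_t=n^{-1}\sum_i|x_i^{(t)}+x_{n+1-i}^{(t)}| .
\]
Here $W_0$ is the $L^1$ distance between the two empirical distribution functions. By the Dvoretzky--Kiefer--Wolfowitz inequality and the Borel--Cantelli lemma, $W_0\le n^{-1/2}\log^2n$ for all large $n$. At time $t_u$ we have $|\bar x_u|\le u+W_{t_u}$. Together with (\ref{eq:drift}), this gives
\begin{equation}\label{eq:final}
|\theta_n|\le u\log^C(1/u)+(C\log n)^{3t_u+2}\,n^{-1/2}.
\end{equation}

For (i), take the smallest $u$ for which the right side of (\ref{eq:time}) is at most $\log n/(\log\log n)^2$. Then $s_u\sim r_n$, and the last term of (\ref{eq:final}) is $n^{-1/2+o(1)}$.

For (ii), fix $1<\lambda<\min(2a,2)$. For small $u$ we have $\rho-|\bar x_u|\ge s_u$ and $U(\rho-|\bar x_u|)=u^{2a+o(1)}$. Let $u'$ be a power of $1/2$ within a factor $2$ of $u^\lambda$. By Lemma \ref{lem:tail}, $H_{u'}(t_u)$ already lies within $\rho$ of $\bar x_u$. By Lemma \ref{lem:absorb}(ii), the time $t_u+3$ is $u'$-good. From some fixed $u$ on, we use these larger jumps in place of halving; (\ref{eq:drift}) and (\ref{eq:final}) remain valid. We reach $u\le1/n$ with $t_u\le C\log\log n$, and (ii) follows.
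\end{proof}

\section{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Let $h$ be heavy. There are a distribution in ${\cal F}_h$ with a smooth density, and sample sizes $n_k\to\infty$, such that for every $\varepsilon>0$
\[
\liminf_{k\to\infty}\ \Pr\Big(|\theta_{n_k}|\ge e^{-(1+\varepsilon)h(r_{n_k})}\Big)\ge\frac12 .
\]
\end{theorem}

The construction works as follows.
\begin{itemize}
\item On each side of a central \emph{bulk} we place an \emph{outlier} of mass $m$. A much lighter \emph{trigger} is balanced between the outlier and the bulk (Lemma \ref{lem:balance}).
\item The balance is unstable, and it magnifies the sampling error at every step. With probability close to $1/2$, exactly one trigger falls outward (Lemma \ref{lem:amplify}).
\item The outlier that receives a trigger is slightly delayed. When the two outliers reach the bulk, their pulls no longer cancel (Lemma \ref{lem:fall}).
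\end{itemize}

The bulk is a fixed symmetric probability measure $\nu$ with compact support. Constants may now depend on $h$ and $\nu$. Let $R\to\infty$, and put
\[
m=e^{-h(R+2)}/R,\qquad g(x)=\frac{mx}{m+f(x)} .
\]
The map $g$ is the step of a mass $m$ attracted by a unit mass held at $0$. It is an increasing bijection of $(0,\infty)$ with $g(x)<x$, so the backward orbit of $2$ increases to infinity. Let $r$ be the first term of this orbit that is at least $R$. Then $r\le R+1$, because $x-g(x)<1$ for $x\ge R$. Define
\[
T=\frac m{f(r)},\qquad t_1=\lfloor T/r^3\rfloor,\qquad \alpha=\frac{r^{-q}}T,\qquad y_*=r-\frac{\log T}r .
\]
The constant $q$ is chosen in Lemma \ref{lem:fall}; the exponents $C$ do not depend on it. Since $h$ is heavy, $cr^2\le\log T\le r^2/2$. It follows that
\begin{equation}\label{eq:ystar}
\frac r2\le y_*\le(1-c)r,\quad f(y_*)=mf(r-y_*),\quad T^{-1/4}\le f(r-y_*)\le e^{-cr^2}.
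\end{equation}
We write $\omega$ for any quantity bounded by $\exp(-cr^\gamma)$. Examples are $m$, $1/T$ and, since $\gamma>1$, $e^{Cr\log r}\omega$.

The population is proportional to
\begin{equation}\label{eq:pop}
\nu+m(\delta_{p_0}+\delta_{-p_0})+\alpha m(\delta_{y_0}+\delta_{-y_0}).
\end{equation}
Run the process on this measure. Let $\pm p_t$ and $\pm y_t$ be the positions of the outliers and of the triggers.

The bulk has diameter at most $w_t=C2^{-t}$. Indeed, the process started from $\nu$ alone has diameter below $1/2$ after a fixed number of steps. The four atoms, wherever they are, change $\eta$ and $\eta'$ by $O(m)$ on bounded sets. After the same number of steps the bulk therefore has diameter at most $1$, and from then on $\eta'\le1/4+O(m)$ on its convex hull. The argument also applies to the bulk of a sample, as long as its quantile function stays within $o(1)$ of that of the population bulk in $L^1$.

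Call a configuration at time $t$ \emph{regular} if
\begin{itemize}
\item the bulk has diameter at most $w_t$ and lies within $2w_t+1/r$ of $0$;
\item the outliers are within $2/r$ of $\pm r$, and the triggers are within a constant of $\pm y_*$;
\item the masses are within a factor $2$ of those in (\ref{eq:pop}).
\end{itemize}
For a regular configuration, (\ref{eq:ystar}) and $f(r)=m/T$ give the following bounds.
\begin{itemize}
\item[(a)] At a point of the bulk, the four atoms have weight at most $e^{Cr}m^2/T$.
\item[(b)] At an outlier, $P_y$ has density at most $Ce^{Crw_t}/T$ with respect to the bulk. The other three atoms have weight at most $\omega/T$.
\item[(c)] At a trigger, $P_y$ has density at most $e^{Cr}$ with respect to the bulk. The trigger itself has weight at most $e^{Cr}\alpha T^{1/4}$, and the two atoms on the other side have weight at most $\omega/T$.
\end{itemize}

\begin{lemma}\label{lem:balance}
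One can choose $y_0$ and $p_0$ so that $y_{t_1}=y_*$ and $p_{t_1}=r$. Then $r\le p_t\le r+1/r$ and $|y_t-y_*|\le C_\nu$ for all $t\le t_1$, where $C_\nu$ is a constant.
\end{lemma}

\begin{proof}
An atom moves by at most $2/(\alpha m)$ in one step. The continuous map $(y_0,p_0)\mapsto(y_{t_1},p_{t_1})$ of the plane thus differs from the identity by a bounded map. By Brouwer's theorem it is onto.

Since order is preserved, $0<y_t<p_t$, and $p_t$ is the right end of the support. In particular $p_t\ge r$. We argue by backward induction, assuming the bounds at times $t+1,\ldots,t_1$. Wherever the triggers are, $p_t-p_{t+1}\le e^{Cr}/T+2\alpha$. Hence $p_t\le r+2/r$.

Take $C_\nu$ large. If $y_t>y_*+C_\nu$, then by (\ref{eq:ystar}) the right outlier has weight at least $1-e^{-cr}$ at $y_t$, and $y_{t+1}\ge r-1$. If $y_t<y_*-C_\nu$, the bulk has such a weight, and $y_{t+1}\le C$. Both contradict the bound on $y_{t+1}$.

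The configuration at time $t$ is therefore regular, and (b) gives
\[
p_t-r\le\sum_{s<t_1}Cre^{Crw_s}/T\le(e^{Cr}+Crt_1)/T\le1/r .\qedhere
\]
\end{proof}

Consider the new position of the right trigger as a function of the configuration at time $t<t_1$. Let $\lambda_t$ be its derivative in the trigger's own position, and $b_t$ its derivative in the logarithm of the mass of the right outlier, both evaluated at the population. By Lemma \ref{lem:balance}, $y_{t+1}/r$ is bounded away from $0$ and $1$. By (c), so is the weight of the right outlier at $y_t$. Hence (\ref{eq:der}) gives
\[
\lambda_t\asymp r^2,\qquad b_t\asymp r,
\]
and both are positive. Put $\Lambda_t=\lambda_0\cdots\lambda_{t-1}$, and choose
\[
n=\lceil\Lambda_{t_1}^2/(mr^2)\rceil,\qquad \zeta=(nm)^{-1/2}\sim r/\Lambda_{t_1}.
\]
Then $\log n\asymp t_1\log r$. Thus $\log\log n=r^2/2-h(r)+O(r)$, and
\begin{equation}\label{eq:rn}
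r_n\sim r\sim R .
\end{equation}

Draw a sample of size $n$, and scale its empirical measure so that the bulk has mass $1$. Write $me^{\xi_+}$ and $me^{\xi_-}$ for the masses of the right and left outliers. By the central limit theorem, $\xi_+/\zeta$ and $\xi_-/\zeta$ are asymptotically independent and standard Normal. The errors in the log-masses of the triggers are $O_P(\zeta\alpha^{-1/2})$. The $L^1$ error in the quantile function of the bulk is $O_P(n^{-1/2})=O_P(m^{1/2}\zeta)$. Hence the following event $\cal E$ has probability tending to $1/2$:
\begin{itemize}
\item $\xi_+\xi_-<0$ and $\zeta/\log r\le|\xi_\pm|\le\zeta\log r$;
\item the errors in the log-masses of the triggers are at most $\zeta\alpha^{-1/2}\log r$;
\item the $L^1$ error of the bulk is at most $m^{1/4}\zeta$.
\end{itemize}
From now on we work on $\cal E$. By symmetry we may assume $\xi_+>0>\xi_-$.

Compare the process of the sample with that of the population. Let $\delta_t^+$ and $\delta_t^-$ be the deviations of the two triggers, counted positive in the outward direction, and let $\delta_t=\max|\delta_t^\pm|$. Let $\Delta_t$ be the maximum of the absolute deviations of the outliers and the $L^1$ distance between the quantile functions of the two bulks.

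\begin{lemma}\label{lem:amplify}
We have $c/\log r\le\pm\delta^\pm_{t_1}\le C\log r$ and $\Delta_{t_1}\le\omega/T$. At time $t_1$, the bulk of the sample lies within $\omega\min(m,1/T)$ of $0$.
\end{lemma}

\begin{proof}
While $\delta_t\le1$ and $\Delta_t\le1/r$, every configuration on the segment between the sample and the population is regular. Integrating (\ref{eq:der}) along this segment, and using (a) and (b), gives
\begin{equation}\label{eq:Delta}
\Delta_{t+1}\le\big(1+Cw_t+Cr^2e^{Crw_t}/T\big)\Delta_t+\omega\zeta+\omega\delta_t/T .
\end{equation}
The term $Cw_t$ accounts for the action of the bulk on itself, for which $P_y$ has density at most $e^{w_t^2/2}$. The product of the factors in (\ref{eq:Delta}) over $t<t_1$ is bounded.

For a trigger, expand to second order in its own position and in the log-mass of its outlier. The second derivatives are $O(r^3)$, because all distances are $O(r)$. Bounding the dependence on the other variables by (\ref{eq:der}) and (c), we get
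\begin{equation}\label{eq:delta}
\delta^\pm_{t+1}=\lambda_t\delta_t^\pm+b_t\xi_\pm+O\big(r^3(\delta_t+\zeta\log r)^2+e^{Cr}\Delta_t+\omega\zeta+\omega\delta_t/T\big).
\end{equation}
The error in the trigger's own mass is included in $\omega\zeta$, since $\alpha^{1/2}T^{1/4}\le T^{-1/4}$.

We prove by induction that $\delta_t\le\zeta\Lambda_t(\log r)^2/r$. We have $\delta_0=0$. If the bound holds up to a time $t<t_1$, then (\ref{eq:Delta}) gives
\[
\Delta_s\le\omega\zeta(s+1+\Lambda_s/T)\qquad(s\le t+1),
\]
and the configurations up to time $t$ are regular. Divide (\ref{eq:delta}) by $\Lambda_{t+1}$ and sum. The $\Lambda_s$ grow geometrically, $\zeta\Lambda_{t_1-1}\asymp1/r$, and there are fewer than $T$ terms. Therefore
\[
\frac{\delta^\pm_{t+1}}{\Lambda_{t+1}}=\xi_\pm\sum_{s\le t}\frac{b_s}{\Lambda_{s+1}}+O\big(\zeta r^{-2}\log^4r\big).
\]
The sum is positive and of order $1/r$, so the first term dominates. This closes the induction. Since $\zeta\Lambda_{t_1}\sim r$, it also proves the first two assertions.

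The bulk has diameter at most $w_{t_1}$, so it lies within $\omega/T$ of $0$. For the bound $\omega m$, compare it instead with the process started from $\nu$ alone. By (a), the atoms move it by at most $e^{Cr}m^2/T$ per step. The $L^1$ distance at time $t_1$ is then at most $e^{Cr}m^2+C\zeta\le\omega m$.
\end{proof}

\begin{lemma}\label{lem:fall}
If $q$ is a sufficiently large constant, then $|\theta_n|\ge mr^{-q-C}$ on $\cal E$.
\end{lemma}

\begin{proof}
We write $N$ for any quantity that tends to zero faster than every power of $1/r$.

\emph{The unperturbed fall.} Let $z_{t_1}=r$ and $z_{t+1}=g(z_t)$. By the choice of $r$, there is a time $t_2$ with $z_{t_2}=2$. Put $\kappa_t=z_t-z_{t+1}$ and $\vartheta=f/(m+f)$. Then $g(x)=x(1-\vartheta)$, and
\[
g'=1+\vartheta\,(xg-1),\qquad g''=x\vartheta(1-\vartheta)\{3-x^2(1-2\vartheta)\}.
\]
Thus $1\le g'\le r^2$ on $[z_{t_2-1},r]$, and $\kappa_t$ is increasing for $t<t_2$. The steps are of order $r/T$ while $z_t\ge r-1/r$, and they sum to less than $r$. Hence
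\begin{equation}\label{eq:kappa}
1/T\le\kappa_t\le r/(t_2-t),\qquad T/r^3\le t_2-t_1\le2T .
\end{equation}

The ratio $f/m$ at $z_{t_2-1}$ equals $z_{t_2-1}/2-1\in[1,r]$; in particular $z_{t_2-1}\ge cr^{\gamma/2}$. A step from $x$ multiplies $f/m$ by $\exp\{x^2\vartheta(1-\vartheta/2)\}$. It follows that $r^{-2}\le\vartheta(z_{t_2-2})\le1/3$. So $g$ is concave on $[z_{t_2-2},r]$, and
\[
g'(z_t)\le\kappa_{t+1}/\kappa_t\le g'(z_{t+1})\qquad(t\le t_2-3).
\]
With $\Pi_t=\prod_{s=t}^{t_2-1}g'(z_s)$, multiplying these inequalities gives
\begin{equation}\label{eq:Pi}
r^{-C}\le\Pi_t\kappa_t\le r^C\qquad(t_1\le t<t_2).
\end{equation}

\emph{The triggers fall.} At time $t_1$, the ratio of the weight of the nearer outlier to that of the bulk, at a trigger, is $(1+o(1))\exp(r\delta^\pm_{t_1})$. The other weights are at most $\omega$. By Lemma \ref{lem:amplify}, one step takes the right trigger to within $N$ of the right outlier, and the left trigger to within $N$ of $0$.

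After one more step, the left trigger and the bulk all lie within $N\min(m,1/T)$ of $0$, and the outliers lie within $N/T$ of $\pm z_{t_1+2}$. Here we used that a trigger has mass $O(m/T)$. From now on we count the left trigger as part of the bulk. Relative to the bulk, the outliers have mass $m$ and the right trigger has mass $\alpha m$, up to factors $1+O(N/T)$.

\emph{The delay.} For $t\ge t_1+2$, let the outliers be at $\pm(z_t+\epsilon_t^\pm)$, and put $\epsilon_t=\max|\epsilon_t^\pm|$. Let $\beta_t$ be the largest distance from $0$ to a point of the bulk, and let $\ell_t$ be the distance from the right trigger to the right outlier. Put $\alpha_+=\alpha$ and $\alpha_-=0$. While $\epsilon_t,\beta_t,\ell_t\le1/r$ and $t<t_2$, we have
\begin{align}
\epsilon^\pm_{t+1}&=g'(z_t)\epsilon_t^\pm+\alpha_\pm\kappa_t\frac{z_{t+1}}{z_t}
+O\Big(r^C\kappa_t\{(\epsilon_t+\alpha)^2+\beta_t+N\kappa_t\}+\alpha\ell_t\Big),\label{eq:eps}\\
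\beta_{t+1}&\le\beta_t+r^Cm^2\kappa_t(\epsilon_t+\alpha+\beta_t),\label{eq:beta}\\
\ell_{t+1}&\le r^C\kappa_t\ell_t .\label{eq:ell}
\end{align}
All three use $f(z_t)\le m\kappa_t$. Equation (\ref{eq:eps}) is the Taylor expansion of $g$ in $x$ and $\log m$, whose second derivatives are $O(r^C\kappa_t)$. The opposite outlier, whose weight is $O(f(z_t)^4)$, and the errors in the masses are covered by the term with $N$. Inequality (\ref{eq:beta}) holds because the two pulls on the bulk are each $O(rmf(z_t))$, and cancel up to the relative error $O(r(\epsilon_t+\alpha+\beta_t))$. Inequality (\ref{eq:ell}) holds because the variance of $P_y$ between the trigger and the outlier is at most $r^C\kappa_t$.

By (\ref{eq:kappa}), the factor in (\ref{eq:ell}) is at most $1/2$ except in the last $r^C$ steps, where it is at most $r^C$. Since $t_2-t_1\ge T/r^3$, this gives $\sum_t\ell_t\le N$.

Put $\chi=\alpha T=r^{-q}$. We prove by induction that $\Pi_t\epsilon_t\le\chi^{3/4}$. At time $t_1+2$ the left side is at most $N$. If the bound holds up to time $t$, then (\ref{eq:kappa}) and (\ref{eq:Pi}) give, for $s\le t$ and large $q$,
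\[
\epsilon_s+\alpha\le r^C\chi^{3/4}\kappa_s\le\kappa_s/r^2 .
\]
The $\kappa_s$ increase and sum to less than $r$, so (\ref{eq:beta}) gives
\[
\beta_{t+1}\le2\beta_{t_1+2}+r^Cm^2\kappa_t\le N\min(m,\kappa_t).
\]
Multiplying (\ref{eq:eps}) by $\Pi_{t+1}$ and summing, we obtain
\[
\Pi_{t+1}\epsilon^\pm_{t+1}=\alpha_\pm\sum_{s=t_1+2}^t\Pi_{s+1}\kappa_s\frac{z_{s+1}}{z_s}+O(r^C\chi^{3/2}).
\]
Each term of the sum lies between $r^{-C}$ and $r^C$. By (\ref{eq:kappa}) the right side is $O(r^C\chi)$, which closes the induction for large $q$. At time $t_2$ we get
\[
r^{-C}\chi\le\epsilon^+_{t_2}-\epsilon^-_{t_2},\qquad \epsilon_{t_2}=o(1),\qquad \beta_{t_2}\le Nm .
\]

\emph{The last step.} The next step takes every point of the bulk to
\[
m\big\{(2+\epsilon^+_{t_2})f(2+\epsilon^+_{t_2})-(2+\epsilon^-_{t_2})f(2+\epsilon^-_{t_2})\big\}+O(Nm).
\]
The derivative of $xf(x)$ at $2$ is $-3e^{-2}\ne0$. This position therefore has absolute value at least $m\chi r^{-C}$. The same step takes the remaining atoms to within $O(m)$ of $0$, so the overall mean is within $O(Nm)$ of the bulk. The diameter is now $O(m)$. One more step puts all points within $O(m^3)$ of that mean, and the nested convex hulls keep $\theta_n$ there.
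\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Start from a symmetric probability measure $\nu_1$ with a smooth, compactly supported density. Given a finite measure $\nu_k$ of this kind, apply the construction to $\nu=\nu_k/|\nu_k|$ with a large $R=R_k$. Let $\pi_k$ be the four atoms in (\ref{eq:pop}), and let $n_k$ be the sample size. The atoms lie in $R_k/4\le|x|\le R_k+2$, and $\int e^{h(|x|)}d\pi_k\le4/R_k$. By Lemma \ref{lem:fall} and (\ref{eq:rn}), for $R_k$ large enough,
\begin{equation}\label{eq:stage}
\Pr\big(|\theta_{n_k}|>e^{-(1+1/k)h(r_{n_k})}\big)>1/2-1/k .
\end{equation}
We also require $R_k\ge2^k\max(1,n_1,\ldots,n_{k-1})$.

Since $\theta_{n_k}$ is continuous, we can replace the atoms symmetrically by smooth bumps so narrow that (\ref{eq:stage}) persists and $\int e^{h(|x|)}d\pi_k\le5/R_k$. Put $\nu_{k+1}=\nu_k+|\nu_k|\pi_k$.

The measures $\nu_k$ increase to a finite measure. Its normalization belongs to ${\cal F}_h$, and it has a smooth density because the bumps move off to infinity. A sample of size $n_k$ from it contains a point from some $\pi_j$, $j>k$, with probability at most $n_k\sum_{j>k}5/R_j\le5\cdot2^{-k}$. Conditionally on containing none, it is a sample from $\nu_{k+1}/|\nu_{k+1}|$, to which (\ref{eq:stage}) applies.
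\end{proof}

Combining the two theorems with (\ref{eq:exponent}) gives the following statement in the original scale.

\begin{corollary}
Let $\sigma>\tau$. Consider the exponents $\kappa$ such that $(\log n)^\kappa\theta_n\to0$ in probability for every symmetric distribution on the line with $E\exp(X^2/2\sigma^2)<\infty$. Their supremum is $\tau^2/(\sigma^2-\tau^2)$. It does not change if only smooth densities are allowed.
\end{corollary}

\section{Discussion and Conclusion}

On the line, the consistency stated by \citet{chen} for Normal data holds for every symmetric distribution with $E\exp(a|X|^\gamma)<\infty$ for some $a>0$ and $\gamma>1$, at every bandwidth. The efficiency seen in the simulations does not extend as far. For example, with $\sigma=1$ and $\tau=1/2$ the worst-case rate is $(\log n)^{-1/3+o(1)}$, while the sample mean has error of order $n^{-1/2}$. The density in Theorem \ref{thm:lower} is continuous and symmetric, as \citet{cfhh} require. Their central limit theorem therefore cannot be extended from a fixed iteration to the limit under the same assumptions.

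The rate has a simple interpretation. A mass $e^{-h(r)}$ at distance $r$ stays away from the center for about $e^{r^2/2-h(r)}$ steps, and can shift the estimate by about its own size when it arrives. A sampling error of order $n^{-1/2}$ needs roughly $\log n$ steps to grow to order one. The two times agree at $r=r_n$.

These are worst-case results in exact arithmetic. The density in Theorem \ref{thm:lower} is finely tuned and not unimodal, and the bound is proved along a sparse sequence of very large sample sizes. It does not conflict with the published simulations. We have not determined the exact rate at $\sigma=\tau$, or removed the factor $n^{o(1)}$ for $\sigma<\tau$. The example applies to data on a line in any dimension, but the upper bound uses the order of the points, and we do not know whether it holds in higher dimensions.

\end{document}
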